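\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{teo}{Theorem}
\newtheorem*{nonteo}{Theorem}
\newtheorem{propi}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\mv}[3]{[#1\colon #2\to #3]}
\DeclareMathOperator{\med}{med}
\title{\bf Strategy-Proof Fuzzy Classification Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether fuzzy classifications of $m$ objects into $p$ categories, $m\geq p\geq 2$, can be aggregated truthfully when each individual wants the outcome to be close to her own classification in $\ell_1$ distance.
We show that if $m\geq 3$, an optimal, entrywise unanimous and strategy-proof aggregator never compromises between two proposals: one is adopted in full, and which one depends only on who supports it.
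If $m\geq 4$, the only optimal, efficient, zero unanimous and strategy-proof aggregators are dictatorships.
Independence is not assumed, and Optimality is automatic when $m=p$, where the classifications are the doubly stochastic matrices.
Without Optimality, an entrywise unanimous and strategy-proof aggregator can agree with a non-degenerate Weighted Arithmetic Mean on all crisp profiles if, and only if, $p=2$.

\noindent {\it Keywords}: Classification Aggregation; Strategy-Proofness; Budget Aggregation; Fuzzy Setting.

\noindent {\it JEL Classification}: D71, D82.
\end{abstract}

\section{Introduction}

Classification aggregation grew out of the group identification problem of \citet{kasher}.
In the model of \citet{maniquet}, individuals assign $m$ objects to $p$ categories and no category may be left empty.
With at least three categories, this surjectivity condition makes every independent and unanimous aggregator dictatorial.
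Versions of the impossibility survive a weaker unanimity axiom \citep{cailloux}, approximate surjectivity \citep{filmus}, and a strong fuzzy form of surjectivity \citep{alcantud}.

\citet{fioravanti} finds a way out.
He lets each object be divided among the categories, and asks only that each category receive at least one unit in total.
Individuals can then compromise by taking a Weighted Arithmetic Mean, and for $m\geq 3$ these means are characterized by Optimality, Independence and Zero Unanimity.
\citet{meng} shows that for $p\geq 3$ it is enough to require Independence and the adoption of two particular unanimous proposals.

In the examples that motivate this model, the individuals care about the outcome.
Members of a government divide regional funds among ministries that have national minimums, or a group divides people's time among tasks that must all be done.
A mean rewards such individuals for exaggerating.
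This raises a question that, to our knowledge, has not been asked: {\em does the compromise that fuzziness makes possible survive if truthful reporting must be a dominant strategy?}
Since Independence leads to the means, we drop it altogether.

There is good reason to expect a positive answer.
Classifying one object amounts to dividing one budget, and we adopt the preferences that are standard for that problem, given by the $\ell_1$ distance from an ideal division.
For a single budget there are anonymous and strategy-proof rules that are efficient \citep{lindner,goel}, and others that agree with the mean when all reports are crisp \citep{freeman}, although these two properties cannot in general be combined \citep{brandt}.
Without surjectivity, one could apply such a rule to each object.
\citet{kawase} obtain efficient, fair and strategy-proof rules even for choosing a doubly stochastic matrix under $\ell_1$ preferences, in a model where each individual cares only about her own row.

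We show that the answer is nevertheless largely negative.
Let $m\geq 3$ and suppose that society splits into two camps.
Under an optimal, unanimous and strategy-proof aggregator, one camp obtains exactly what it asks for, and the winner does not depend on what is asked (Theorem~\ref{main}).
For $p\geq 3$ this remains true without Optimality, for disputes confined to a given set of categories that both camps keep at the minimum.
Still for $m\geq3$, an optimal aggregator must be a dictatorship if it is onto and group strategy-proof, or if it is efficient, zero unanimous and strategy-proof and $(m,p)\neq(3,3)$ (Theorem~\ref{dict}).
With two categories, truthful compromise is possible if Optimality is not required (Proposition~\ref{two}).

The classical results on strategy-proofness over constrained sets \citep{zhou,bmn,bms} do not yield these conclusions.
They use many preferences with the same ideal point, whereas here there is only one.
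\citet{schmidt} prove a dictatorship theorem for $\ell_1$ preferences, but for a budget that must be divided in integer amounts.
In our model the outcomes are perfectly divisible, and the obstruction is the way in which surjectivity ties the objects together.

Section~\ref{basic} sets out the model and the axioms.
Section~\ref{results} contains the results, and Subsection~\ref{role} examines their assumptions.
Section~\ref{remarks} closes with the questions that we leave open.

\section{Basic Notions and Axioms}\label{basic}

There is a set $N=\{1,\ldots,n\}$ of individuals, $n\geq 2$, a set of objects $\{1,\ldots,m\}$, and a set $P=\{1,\ldots,p\}$ of categories, with $m\geq p\geq 2$ throughout.
A {\it fuzzy classification} is a nonnegative $m\times p$ matrix $x$ whose rows sum to one and whose {\it totals} $\sigma_t(x)=\sum_j x_{jt}$ are at least one.
It is {\it crisp} if its entries are $0$ or $1$.
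We write $\C$ for the polytope of fuzzy classifications.
A {\it fuzzy classification aggregation function} (FCAF) is a mapping $\alpha:\C^N\to\C$.
Given nonnegative weights $\lambda_i$ that sum to one, the {\it Weighted Arithmetic Mean} maps a profile $\cc=(c_1,\ldots,c_n)$ to $\sum_i\lambda_ic_i$.
It is {\it non-degenerate} if no weight equals one.

We first recall the axioms of \citet{fioravanti} that concern agreement.
\begin{defi}[Optimality]
An FCAF is optimal if $\sigma_t(\alpha(\cc))=h$ whenever $\sigma_t(c_i)=h$ for all $i\in N$.
\end{defi}
If $m=p$, all totals equal one, so every FCAF is optimal.
\begin{defi}[Unanimity and Zero Unanimity]
An FCAF is unanimous if $\alpha(\cc)_{jt}=r$ whenever $(c_i)_{jt}=r$ for all $i\in N$.
It is zero unanimous if this holds for $r=0$.
\end{defi}
Unanimity applies entry by entry.
It follows from {\it Fuzzy Consensus}, which places each social entry between the smallest and the largest report for that entry.
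An FCAF is {\it independent} if each social row depends only on the reports for that row, {\it anonymous} if it is invariant under permutations of the individuals, and a {\it dictatorship} if it always returns $c_i$ for some fixed $i$.
It is {\it onto} if its range is $\C$.

We now turn to incentives.
An individual with ideal classification $x$ evaluates an outcome $w$ by
$$d(x,w)=\|x-w\|=\sum_{j,t}|x_{jt}-w_{jt}|,$$
which is twice the amount of money or time that she regards as misallocated.
\begin{defi}[Strategy-Proofness]
A nonempty set $S\subseteq N$ can manipulate $\alpha$ if there are profiles $\cc,\cc'$ that agree outside $S$ and satisfy $d(c_i,\alpha(\cc'))<d(c_i,\alpha(\cc))$ for all $i\in S$.
An FCAF is strategy-proof if no singleton can manipulate it, and group strategy-proof if no set can.
\end{defi}
The next axiom is the Pareto principle, which should not be confused with Optimality.
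\begin{defi}[Efficiency]
An FCAF is efficient if there are no $\cc\in\C^N$ and $w\in\C$ such that $d(c_i,w)\leq d(c_i,\alpha(\cc))$ for all $i\in N$, with a strict inequality for some $i$.
\end{defi}

Finally, we describe the absence of compromise.
In the {\it two-camp profile} $(x_S,y_{-S})$, the members of $S$ report $x$ and the others report $y$.
A {\it voting game} is a family $\W$ of subsets of $N$ that is closed under supersets and contains exactly one of $S$ and $N\setminus S$, for every $S$.
\begin{defi}[Settlement by Vote]
An FCAF settles the pair $(x,y)$ by the voting game $\W$ if $\alpha(x_S,y_{-S})$ equals $x$ for all $S\in\W$ and equals $y$ for all $S\notin\W$.
\end{defi}
For $T\subseteq P$, let $\C_T=\{x\in\C:\sigma_t(x)=1\text{ for all }t\in T\}$.
We call $T$ {\it tight} if $|T|\geq 2$ and either $T\neq P$ or $m=p$.
In that case $\C_T$ contains a matrix with positive entries: give each row $1/m$ in each category of $T$, and divide any remainder equally among the other categories.
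A {\it $T$-dispute} is a pair of elements of $\C_T$ that agree in all columns outside $T$.

\begin{exa}
Let $n=2$ and $m=p=3$, and put
$$x(r)=\begin{pmatrix} r&1-r&0\\ 1-r&r&0\\ 0&0&1\end{pmatrix}.$$
The ideals $x(\frac23)$ and $x(\frac13)$ form a $\{1,2\}$-dispute, and their mean is $x(\frac12)$.
By reporting $x(1)$, the first individual moves the mean to her ideal.
If only the matrices $x(r)$ were feasible, the rule $(x(r),x(r'))\mapsto x(\med(r,r',\frac12))$ would reach the same compromise truthfully.
By Theorem~\ref{main}, this rule has no unanimous and strategy-proof extension to $\C$.
\end{exa}

\section{Results}\label{results}

Our point of comparison is the following characterization.
\begin{nonteo}{\em \citep{fioravanti}}
For $m\geq 3$, the optimal, independent and zero unanimous FCAFs other than dictatorships are exactly the non-degenerate Weighted Arithmetic Means.
\end{nonteo}
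Such a mean responds to a disagreement by splitting the difference.
Our first theorem shows what happens when Independence gives way to Strategy-Proofness.

\begin{teo}\label{main}
Let $\alpha$ be a strategy-proof FCAF that satisfies Unanimity, at least on two-camp profiles.
\begin{enumerate}
\item[(a)] If $m\geq 3$ and $\alpha$ is optimal, then $\alpha$ settles all pairs by a single voting game $\W$.
Moreover, if the members of some $S\in\W$ all report $x$, the outcome is $x$ whatever the others report.
\item[(b)] If $p\geq 3$, then for each tight set $T$ there is a voting game $\W_T$ by which $\alpha$ settles all $T$-disputes.
\end{enumerate}
\end{teo}

For $n=2$, the conclusion of (a) says that $\alpha$ is a dictatorship.
The proof needs three lemmas, of which the first is standard.
We say that $w$ is {\it between} $x$ and $y$ if this holds in every entry, or equivalently if $d(x,w)+d(w,y)=d(x,y)$.

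\begin{lema}\label{standard}
Let $\alpha$ be strategy-proof.
\begin{enumerate}
\item[(i)] The outcome does not change if some individuals replace their reports by that outcome.
\item[(ii)] If $N$ is partitioned into nonempty blocks, and each block acts as one individual by submitting a common report, the resulting FCAF is strategy-proof.
\item[(iii)] If $w$ is not between $x$ and $y$, some point of the segment $[x,y]$ is strictly closer than $w$ to both.
Hence $\alpha$ satisfies Unanimity on two-camp profiles if it is efficient, or if it is onto and group strategy-proof.
\end{enumerate}
\end{lema}
\begin{proof}
For (i), change the reports one at a time.
An individual whose ideal is the old outcome can obtain it with her old report, so she must also obtain it truthfully.
For (ii), let the members of a block with ideal $x$ deviate one at a time.
No step brings the outcome closer to $x$.
For (iii), $w$ differs from both $x$ and $y$, and $\theta=d(x,y)/(d(x,w)+d(y,w))<1$.
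Take the point of the segment at distances $\theta d(x,w)$ from $x$ and $\theta d(y,w)$ from $y$.
At a two-camp profile with reports $x,y$, everyone strictly prefers this point to $w$, so $w$ cannot be the outcome under either hypothesis.
\end{proof}

For the next two lemmas, $g$ is a unanimous and strategy-proof FCAF with two individuals.
We say that individual $1$ {\it wins} $(x,y)$ if $g(x,y)=x$, and that individual $2$ wins it if $g(x,y)=y$.
If $1$ wins $(x,y)$ and $2$ wins $(x',y')$, then at the profile $(x',y)$ individual $1$ can obtain $x$ and individual $2$ can obtain $y'$.
The triangle inequality gives
\begin{equation}\label{conflict}
d(x',y)\leq d(x,x')+d(y,y').
\end{equation}

Fix a polytope $F\subseteq\C$ with relative interior $K$.
A {\it direction} is a nonzero matrix parallel to the affine hull of $F$.
A direction $\gamma$ is {\it rigid} if $g(x,y)-y$ is a multiple of $\gamma$ whenever $x,y\in F$ and $x-y$ is a multiple of $\gamma$.
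An individual {\it holds} $\gamma$ on $U\subseteq K$ if she wins every pair $(x,y)$ of points of $U$ for which $x-y$ is a positive multiple of $\gamma$.
Two directions are {\it linked} if there is no nonempty open subset of $K$ on which they are held by different individuals.
For instance,
\begin{equation}\label{link}
\|\gamma-\gamma'\|<\|\gamma\|\quad\text{implies that $\gamma$ and $\gamma'$ are linked.}
\end{equation}
Indeed, let $\varepsilon>0$ be small.
If $2$ holds $\gamma$ and $1$ holds $\gamma'$ near $z$, then $1$ manipulates at $(z+\varepsilon\gamma,z)$ by reporting $z+\varepsilon\gamma'$.
In the opposite case, $2$ manipulates at $(z,z-\varepsilon\gamma)$ by reporting $z-\varepsilon\gamma'$.

\begin{lema}\label{spread}
Let $\Gamma=-\Gamma$ be a finite nonempty set of rigid directions, any two of which are joined by a chain of links within $\Gamma$.
Then one individual wins all pairs $(x,y)$ of points of $F$ for which $x-y$ is a multiple of an element of $\Gamma$.
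\end{lema}
\begin{proof}
{\it Step 1: one line.}
We recover the median form familiar from \citet{moulin} and \citet{border}.
Let $z\in K$ and $\gamma\in\Gamma$, and let $[r_-,r_+]$ be the set of $r$ with $z+r\gamma\in F$.
Each individual can obtain the other's report by copying it.
Together with rigidity, this gives $g(z+r\gamma,z+r'\gamma)=z+h(r,r')\gamma$ with $r'\leq h(r,r')\leq r$, for $r\geq r'$.

Put $f(r')=h(r_+,r')$ and $\varphi=f(r_-)$.
Then $f(r')\geq r'$, and $f(r')$ is a point of the range of $f$ nearest to $r'$.
So $\varphi$ is the minimum of the range, and $f(r')=\varphi$ for $r'\leq\varphi$.
Suppose that $f(r')>r'>\varphi$, and let $e$ be the supremum of the part of the range below $r'$.
Then $e<r'$ and the range misses $(e,f(r'))$.
A point slightly above $e$ cannot have a nearest point of the range above itself, a contradiction.
Thus $f(r')=\max(r',\varphi)$.
The mirror argument, applied to $h(\cdot,r')$ on $[r',r_+]$, gives
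$$h(r,r')=\min(r,\max(r',\varphi)).$$
Write $\varphi=\varphi_\gamma(z)$, and note that $\varphi_\gamma(z+r\gamma)=\varphi_\gamma(z)-r$.
If $x,y\in K$ and $x-y$ is a positive multiple of $\gamma$, then $1$ wins $(x,y)$ when $\varphi_\gamma(x)\geq 0$, and $2$ wins it when $\varphi_\gamma(y)\leq 0$.

{\it Step 2: nearby lines.}
Let $A_\gamma$ and $B_\gamma$ be the subsets of $K$ where $\varphi_\gamma$ is positive and negative, respectively.
Individual $1$ holds $\gamma$ on $A_\gamma$, and individual $2$ holds it on $B_\gamma$.
We claim that both sets are open in $K$.
Let $z\in A_\gamma$, and fix $\varepsilon>0$ with $z+\varepsilon\gamma\in A_\gamma$, so that $1$ wins $(z+\varepsilon\gamma,z)$.
If $z'\in K\setminus A_\gamma$ is close to $z$, then $2$ wins $(z'+\varepsilon\gamma,z')$.
By \eqref{conflict}, $d(z'+\varepsilon\gamma,z)\leq 2d(z,z')$, which fails for $z'$ close enough to $z$.
For $z\in B_\gamma$, use the pairs $(z,z-\varepsilon\gamma)$ and $(z',z'-\varepsilon\gamma)$ in the same way.

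{\it Step 3: the interior.}
The open set $A_\gamma\cup B_\gamma$ omits at most one point of $K$ on each line in direction $\gamma$.
Hence $G=\bigcap_{\gamma\in\Gamma}(A_\gamma\cup B_\gamma)$ is dense in $K$.
Because of the links, $G=A\cup B$, where $A=\bigcap_\gamma A_\gamma$ and $B=\bigcap_\gamma B_\gamma$.
Suppose that both $A$ and $B$ are nonempty.
As $K$ is connected, some $z\in K$ lies in the closure of both.
By Step 2, $\varphi_\gamma(z)=0$ for every $\gamma\in\Gamma$.
Then $z-\varepsilon\gamma$ lies in $A_\gamma\cap B_{-\gamma}$ for small $\varepsilon>0$.
This nonempty open set misses the dense set $A\cup B$, a contradiction.
Exchanging the individuals if necessary, assume that $B$ is empty.
Each $B_\gamma$ is then an open set that misses $G$, so it is empty.
By Step 1, individual $1$ wins all the required pairs in $K$.

{\it Step 4: the boundary.}
Let $x,y\in F$ differ by a multiple of $\gamma\in\Gamma$, and let $w=g(x,y)$, a point of $[x,y]$.
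By Lemma~\ref{standard}(i), individual $2$ wins $(x,w)$.
Shrinking this pair slightly towards a point of $K$ gives pairs that are won by $1$ and converge to $(x,w)$.
In the limit, \eqref{conflict} gives $d(x,w)=0$.
\end{proof}

We now choose the directions.
For $s\neq t$, the {\it move} $\mv jst$ is the matrix with $-1$ in entry $(j,s)$, $+1$ in entry $(j,t)$, and zeros elsewhere.
For distinct objects $j,k,l$ and distinct categories $s,t,q$, we call
$$\mv jst+\mv kts\qquad\text{and}\qquad \mv jst+\mv ktq+\mv lqs$$
a {\it swap} and a {\it rotation}.
Moves, swaps and rotations have norms $2$, $4$ and $6$.
Swaps and rotations preserve row sums and totals, so they are directions for $\C_T$ whenever $T$ is tight.
The next lemma is the central step.
It uses a third category, whose total is not required to be at the minimum.

\begin{lema}\label{key}
Let $p\geq 3$, let $T$ be tight, and let $F=\C_T$.
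For distinct $s,t\in T$ and distinct objects $j,k,l$, the following swaps are linked:
$$\gamma=\mv jst+\mv kts,\qquad \gamma'=\mv jst+\mv lts.$$
\end{lema}
\begin{proof}
Otherwise, after exchanging $k$ and $l$ if necessary, $1$ holds $\gamma$ and $2$ holds $\gamma'$ on a nonempty open set $U\subseteq K$.
Take any category $q\neq s,t$ and put
$$\delta=\mv jst+\mv ktq+\mv lqs,$$
so that $\|\delta-\gamma\|=\|\delta-\gamma'\|=4$.
Let $y\in U$ and $x=y+\varepsilon\delta$, with $\varepsilon>0$ so small that all reports used below lie in $U$.
By Unanimity and the row sums, $w=g(x,y)$ has the form
$$w=y+\varepsilon\bigl(a_j\mv jst+a_k\mv ktq+a_l\mv lqs\bigr).$$
Since $\sigma_t(w)\geq 1=\sigma_t(y)$ and $\sigma_s(w)\geq 1=\sigma_s(y)$, we have $a_k\leq a_j\leq a_l$.

At $(x,y)$, individual $1$ can obtain $y+\varepsilon\gamma$ and individual $2$ can obtain $x-\varepsilon\gamma'$.
So $w$ is within $4\varepsilon$ of both reports, that is,
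\begin{equation}\label{guar}
|1-a_j|+|1-a_k|+|1-a_l|\leq 2,\qquad |a_j|+|a_k|+|a_l|\leq 2.
\end{equation}
In particular, the three coefficients lie in $[-1,2]$, their sum lies in $[1,2]$, $a_l>0$ and $a_k<1$.

Next, $g(y+2\varepsilon\gamma',y)=y$ and $g(x,x-2\varepsilon\gamma)=x$.
At each of these profiles the loser is at distance $8\varepsilon$ from the outcome, and she could obtain $w$ instead.
Computing row by row,
\begin{align*}
8\varepsilon&\leq d(y+2\varepsilon\gamma',w)=\varepsilon\bigl(2(2-a_j)+2|a_k|+4\bigr),\\
8\varepsilon&\leq d(x-2\varepsilon\gamma,w)=\varepsilon\bigl(2(1+a_j)+4+2|1-a_l|\bigr).
\end{align*}
Therefore
\begin{equation}\label{envy}
a_j\leq |a_k|,\qquad 1-a_j\leq|1-a_l|.
\end{equation}

If $a_l>1$, then \eqref{envy} gives $a_j+a_l\geq 2$, and \eqref{guar} forces $a_k=0$.
Then $a_k\leq a_j\leq|a_k|$ gives $a_j=0$, so $a_l=2$, contrary to \eqref{guar}.
Thus $a_l\leq 1$, and \eqref{envy} gives $a_j=a_l$.
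If $a_k<0$, then $a_j+a_k\leq 0$, so $a_l\geq1$.
It follows that $a_j=a_l=1$ and $a_k\leq -1$, again contrary to \eqref{guar}.
Thus $a_k\geq 0$, and \eqref{envy} gives $a_j=a_k$.

The three coefficients are therefore equal, and they lie in $[\frac13,\frac23]$.
So $w\in U$ and $x=w+\eta\delta$ with $0<\eta<\varepsilon$.
By Lemma~\ref{standard}(i), $g(x,w)=w$.
At this profile individual $1$ can obtain $w+\eta\gamma$, reducing her distance from $6\eta$ to $4\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $\emptyset\neq S\neq N$, let $g(x,y)=\alpha(x_S,y_{-S})$.
This FCAF is unanimous, and it is strategy-proof by Lemma~\ref{standard}(ii).
We first show that one of its two individuals wins all the pairs in question.

{\it Part (b).}
Let $F=\C_T$, and let $\Gamma$ consist of the swaps and rotations that use only categories in $T$.
Suppose that $x,y\in F$ differ by a multiple of $\gamma\in\Gamma$.
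By Unanimity, $g(x,y)-y$ is a linear combination of the moves that make up $\gamma$.
Its column sums are nonnegative and add up to zero, so they vanish.
Hence the coefficients are equal, and $\gamma$ is rigid.

Lemma~\ref{key}, applied to $(s,t)$ and to $(t,s)$, lets us replace either object of a swap by a third one.
As $m\geq 3$, all swaps on $\{s,t\}$ are joined by links.
By \eqref{link}, the rotation $\mv jst+\mv ktq+\mv lqs$ is linked to both $\mv jst+\mv kts$ and $\mv ktq+\mv lqt$.
This joins all of $\Gamma$, so Lemma~\ref{spread} applies.
By symmetry, assume that its winner is individual $1$.

Let $(x,y)$ be a $T$-dispute and $w=g(x,y)$, so that also $g(x,w)=w$.
By Unanimity, $w$ agrees with $x$ outside $T$.
Its totals on $T$ thus add up to $|T|$, and $w\in\C_T$.
Suppose that $w\neq x$.
Since $x-w$ has zero row and column sums, there are $j,k$ and $s,t\in T$ with
$$x_{jt}>w_{jt},\qquad x_{js}<w_{js},\qquad x_{kt}<w_{kt}.$$
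For small $\varepsilon>0$, the matrix $w'=w+\varepsilon(\mv jst+\mv kts)$ lies in $F$.
At least three of the four changed entries move towards $x$, so $d(x,w')<d(x,w)$.
As $g(w',w)=w'$, individual $1$ can manipulate at $(x,w)$.
Hence $w=x$.

{\it Part (a).}
If $m=p$, use part (b) with $T=P$.
If $m>p$, let $F=\C$, and let $\Gamma$ consist of all moves, swaps and rotations.
These are directions, because the matrix with all entries $1/p$ has totals above one.
Moves are rigid by Unanimity.
Swaps and rotations are rigid as above, the column sums now vanishing by Optimality.
By \eqref{link}, each swap or rotation is linked to each of its moves.
Thus $\mv jst$ is joined to $\mv kts$ for every $k\neq j$, and since $m\geq3$, all moves between $s$ and $t$ are joined.
Rotations join the different pairs of categories.
So Lemma~\ref{spread} applies, say with winner $1$.

Let $x,y\in\C$ and suppose that $w=g(x,y)\neq x$.
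If $w$ and $x$ have the same totals, individual $1$ manipulates at $(x,w)$ with a swap, as before.
Otherwise $\sigma_s(w)>\sigma_s(x)\geq 1$ for some $s$.
Choose $j$ with $w_{js}>x_{js}$, and then $t$ with $w_{jt}<x_{jt}$.
For small $\varepsilon>0$, she manipulates at $(x,w)$ by reporting $w+\varepsilon\mv jst\in\C$.
Hence individual $1$ wins every pair.

{\it The voting game.}
In either part, let the game consist of $N$ and the sets $S$ for which the winner is individual $1$.
Passing from $S$ to $N\setminus S$ exchanges the arguments of $g$, so exactly one of the two sets belongs to the game.
Suppose that $S$ belongs to it and $S\cup\{i\}$ does not, and take one of the pairs in question with $x\neq y$.
At $(x_S,y_{-S})$, individual $i$ would change the outcome from $x$ to her ideal $y$ by reporting $x$.
So the game is closed under supersets.

For the last claim in (a), let the members of $S\in\W$ report $x$, and let $w$ be the outcome.
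By Lemma~\ref{standard}(i), $w=\alpha(x_S,w_{-S})=x$.
\end{proof}

Theorem~\ref{main} leaves room for voting games such as simple majority.
Our second theorem gives two sets of conditions that exclude them.

\begin{teo}\label{dict}
Let $m\geq 3$ and let $\alpha$ be an optimal FCAF.
\begin{enumerate}
\item[(a)] It is onto and group strategy-proof if, and only if, it is a dictatorship.
\item[(b)] Provided that $(m,p)\neq(3,3)$, it is efficient, zero unanimous and strategy-proof if, and only if, it is a dictatorship.
\end{enumerate}
\end{teo}

We isolate the main step, which also applies to FCAFs that are not optimal.
In each case below, Theorem~\ref{main} is available by Lemma~\ref{standard}(iii).

\begin{lema}\label{single}
Let $m\geq 3$ and let $\alpha$ be strategy-proof.
\begin{enumerate}
\item[(i)] Let $\alpha$ be onto and group strategy-proof. If it is optimal, $\W$ contains a singleton. If $p\geq 3$, $\W_{\{1,2\}}$ contains a singleton.
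\item[(ii)] If $m>p$ and $\alpha$ is optimal and efficient, $\W$ contains a singleton.
\item[(iii)] If $p\geq4$, $T=\{1,2,3,4\}$ is tight, and $\alpha$ is efficient and zero unanimous, $\W_T$ contains a singleton.
\end{enumerate}
\end{lema}
\begin{proof}
Suppose that the game contains no singleton.
Split one of its smallest members into nonempty sets $S_1,S_2$, and let $S_3=N\setminus(S_1\cup S_2)$.
Neither $S_1$ nor $S_2$ belongs to the game, so their complements do.
Hence $S_3\neq\emptyset$, and the union of any two blocks belongs to the game.
Treating the blocks as individuals gives an FCAF $h$ that inherits Strategy-Proofness, as well as Group Strategy-Proofness, Optimality, Efficiency and Zero Unanimity when $\alpha$ has them.
On the pairs covered by Theorem~\ref{main},
\begin{equation}\label{maj}
h(x,x,y)=h(x,y,x)=h(y,x,x)=x.
\end{equation}

(i) Take $z$ with positive entries in $\C$ or in $\C_{\{1,2\}}$, according to the case.
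For small $\varepsilon>0$, put
$$\mu=z-\varepsilon\mv 112,\qquad x^i=\mu+\varepsilon\mv i12\quad(i=1,2,3).$$
The $x^i$ are classifications with the same totals as $z$.
Let $w=h(x^1,x^2,x^3)$.
If $w$ were not between some two reports, those two individuals could manipulate by jointly reporting the point given by Lemma~\ref{standard}(iii), in view of \eqref{maj}.
So $w$ is between every two reports.
In each entry at least two reports agree with $\mu$, and therefore $w=\mu$.
But $\sigma_2(\mu)=\sigma_2(z)-\varepsilon$, which contradicts Optimality in the first case and $w\in\C$ in the second.

For the remaining parts we need the following consequence of Efficiency.
It holds for any order of the individuals, on any set where \eqref{maj} is valid:
\begin{equation}\label{betw}
h(x,y,u)=u\quad\text{if $u$ is between $x$ and $y$.}
\end{equation}
Indeed, each of the first two individuals can obtain $u$, so the outcome $w$ satisfies $d(x,w)\leq d(x,u)$ and $d(y,w)\leq d(y,u)$.
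By the triangle inequality, both are equalities.
If $w\neq u$, then $u$ Pareto dominates $w$.

(ii) Use the profile of (i), with all entries of $z$ equal to $1/p$.
Now $\mu\in\C$, and $\mu$ is between every two reports.
By \eqref{betw}, the outcome is within $2\varepsilon$ of each report.
The reports are $4\varepsilon$ apart, so the outcome is between every two of them.
It is therefore $\mu$, which contradicts Optimality.

(iii) For $v$ in $\Theta=\{v\in\mathbb{R}^3_+:v_1+v_2+v_3\leq 1\}$, let $M(v)$ be the classification whose first four rows and columns form the block
$$\begin{pmatrix}
1-v_1&0&0&v_1\\
0&1-v_2&0&v_2\\
0&0&1-v_3&v_3\\
v_1&v_2&v_3&1-v_1-v_2-v_3
\end{pmatrix}.$$
The remaining objects, if any, are assigned onto the remaining categories in a fixed crisp way.
Any two such matrices form a $T$-dispute, so \eqref{maj} holds for them.
If all reports have this form, Zero Unanimity fixes the remaining rows and preserves the zeros.
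The social block is then doubly stochastic, so the outcome also has this form.
Identifying $v$ with $M(v)$, we have
\begin{equation}\label{tetra}
d(v,v')=3\sum_{j=1}^3|v_j-v'_j|+\Bigl|\sum_{j=1}^3(v_j-v'_j)\Bigr|.
\end{equation}

We claim that $h(x,y,u)=u$, for any order of the individuals, whenever $x,y,u\in\Theta$ and $u_j$ lies between $x_j$ and $y_j$ for $j=1,2,3$.
This strengthens \eqref{betw}, because nothing is assumed about the entry $(4,4)$.
Suppose that $w=h(x,y,u)\neq u$.
We move a small step from $w$ to a point $w'$ such that $M(w')$ is between $M(w)$ and $M(u)$.
When a coordinate moves by $\varepsilon$ towards $u$, its term in \eqref{tetra} falls by $3\varepsilon$ for at least one of $x,y$, and rises by at most $3\varepsilon$ for the other.
\begin{itemize}
\item If the nonzero coordinates of $u-w$ all have the same sign, move one of them. One of $x,y$ gains at least $3\varepsilon-\varepsilon>0$.
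\item Otherwise, move two coordinates of opposite signs, which leaves the last term of \eqref{tetra} unchanged. Either one of $x,y$ gains on both coordinates, or each gains on one. In the latter case neither loses overall and $u$ gains, contrary to Efficiency.
\end{itemize}
So one of them, say $x$, strictly prefers $w'$ to $w$.
But $h(x,w,u)=w$ by Lemma~\ref{standard}(i), while $h(w',w,u)=w'$ by \eqref{betw}.
This is a manipulation, and the claim follows.

Let $e^1,e^2,e^3$ be the unit vectors.
If the coordinates of each report sum to one, so do those of the outcome $w$, by Zero Unanimity for the entry $(4,4)$.
In that case $d(e^j,w)=6(1-w_j)$.
At the profile $(e^1,e^2,e^3)$, the claim lets each individual obtain $(0,0,0)$, which is at distance $4$ from her ideal.
Hence
$$h(e^1,e^2,e^3)=\left(\tfrac13,\tfrac13,\tfrac13\right).$$
Now let $z=(\frac13,0,\frac23)$ and $w=h(e^1,e^2,z)$.
By the claim, each of the first two individuals can obtain $(\frac13,0,0)$, which is at distance $\frac83$ from $e^1$ and $\frac{14}3$ from $e^2$.
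So $w_1\geq\frac59$ and $w_2\geq\frac29$.
Then $w_3\leq\frac29$, and $d(z,w)\geq 6(\frac23-w_3)\geq\frac83$.
By reporting $e^3$, the third individual would obtain $(\frac13,\frac13,\frac13)$, at distance $2$ from $z$.
This contradicts Strategy-Proofness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dict}]
A dictatorship has all the stated properties.
Conversely, by the last claim of Theorem~\ref{main}(a), it suffices to show that $\W$ contains a singleton.
For (a), this is Lemma~\ref{single}(i).
For (b) with $m>p$, it is Lemma~\ref{single}(ii).
If $m=p\geq 4$, then $T=\{1,2,3,4\}$ is tight, and $\W=\W_T$ because both games settle the $T$-disputes.
So Lemma~\ref{single}(iii) applies.
\end{proof}

Giving up Optimality does not restore equal treatment of the individuals in the following cases.
\begin{coro}\label{anon}
No anonymous FCAF is
\begin{enumerate}
\item[(a)] unanimous and strategy-proof, if $p\geq 3$ and $n$ is even;
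\item[(b)] onto and group strategy-proof, if $p\geq 3$;
\item[(c)] efficient, zero unanimous and strategy-proof, if $p\geq 5$.
\end{enumerate}
\end{coro}
\begin{proof}
Under Anonymity, whether a set belongs to $\W_T$ depends only on its size.
For (a), this fails for a set of size $n/2$ and its complement.
For (b) and (c), Lemma~\ref{single} puts one singleton in $\W_T$, and hence all of them.
But a voting game cannot contain two disjoint sets.
\end{proof}

With two categories the situation changes.
Given weights $\lambda$, write $\lambda(S)=\sum_{i\in S}\lambda_i$, and for $a\in[0,1]^N$ put
$$\psi(a)=\max\bigl\{r\in[0,1]:\lambda(\{i:a_i\geq r\})\geq r\bigr\}.$$
This is the integral of \citet{sugeno}, and a generalized median in the sense of \citet{moulin}.
For equal weights it is the uniform phantom rule of \citet{caragiannis} and \citet{freeman}.
Its incentive properties are known, and what we add is that it preserves surjectivity.

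\begin{propi}\label{two}
Let $p=2$.
Applying $\psi$ to each entry defines an independent and strategy-proof FCAF that satisfies Fuzzy Consensus.
On crisp profiles it agrees with the Weighted Arithmetic Mean with weights $\lambda$.
For equal weights it is anonymous.
\end{propi}
\begin{proof}
Abbreviate $\lambda(\{i:a_i>r\})$ to $\lambda(a>r)$, and similarly for $\geq$.
By the definition of $\psi$, for $r\in[0,1]$,
\begin{equation}\label{sug}
\psi(a)\leq r\iff\lambda(a>r)\leq r,\qquad \psi(a)\geq r\iff\lambda(a\geq r)\geq r.
\end{equation}
These equivalences give $\psi(1-a)=1-\psi(a)$, so the social rows sum to one.
They also give $\min_i a_i\leq\psi(a)\leq\max_i a_i$, and $\psi(a)=\lambda(S)$ when $a$ is the indicator of $S$.

Fix a category, let $a^j$ list the reports for object $j$, and let $r_j=\psi(a^j)$.
If $\sum_jr_j<1$, then $\sum_j\lambda(a^j>r_j)<1$ by \eqref{sug}.
So some individual $i$ has $a^j_i\leq r_j$ for all $j$.
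Her total is then below one, which is impossible.
Hence the outcome lies in $\C$.

Finally, let $r=\psi(a)$.
An individual with $a_i>r$ cannot raise $\lambda(a>r)$, so she cannot raise $\psi$.
An individual with $a_i<r$ cannot lower $\lambda(a\geq r)$, so she cannot lower $\psi$.
Thus nobody can gain in any entry.
Independence and the claim on Anonymity are immediate.
\end{proof}

\citet{meng} gives a different rule for $p=2$ that agrees with the mean on crisp profiles, without regard to incentives.
We can now say exactly when such agreement can be truthful and unanimous.
\begin{coro}\label{crisp}
Fix a non-degenerate Weighted Arithmetic Mean.
Some unanimous and strategy-proof FCAF agrees with it on all crisp profiles if, and only if, $p=2$.
\end{coro}
\begin{proof}
For $p=2$, use Proposition~\ref{two}.
For $p\geq 3$, let $x$ be crisp with exactly one object in each of the categories $1$ and $2$, and let $y$ exchange these two objects.
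Choose $i$ with $0<\lambda_i<1$, and let $i$ report $x$ while the others report $y$.
The mean is neither $x$ nor $y$.
Since $(x,y)$ is a $\{1,2\}$-dispute, Theorem~\ref{main}(b) excludes this outcome.
\end{proof}

\subsection{The Role of the Assumptions in Theorems~\ref{main} and~\ref{dict}}\label{role}

The following examples show what becomes possible when an assumption is removed.
\begin{itemize}
\item {\em Without Strategy-Proofness.}
Selecting the lexicographically smallest report is optimal, unanimous, efficient and anonymous.
Which camp wins depends on what it proposes.

\item {\em Without surjectivity.}
Apply the welfare-maximizing rule of \citet{freeman} to each row.
The result is anonymous and strategy-proof, and it is efficient because it minimizes the sum of the distances.
It also satisfies Fuzzy Consensus: an entry outside the range of the reports could be corrected within its row, to the benefit of individual $1$ and at no loss to anyone.

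\item {\em Without Optimality.}
Let $m>p$, $x=c_1$ and $y=c_2$.
We let individual $2$ cut the surplus that individual $1$ gives to the last category.
Put
$$\rho=\min\Bigl(\sigma_p(x)-1,\ \sum_j(x_{jp}-y_{jp})_+\Bigr).$$
Starting from $x$, move a total of $\rho$ out of column $p$, within rows and in a fixed order, keeping every entry between $x$ and $y$.
This is possible because the rows of $x$ and $y$ have equal sums.
The outcome $w$ lies in $\C$, with $d(x,w)=2\rho$ and $d(y,w)=d(x,y)-2\rho$.

After any report by individual $1$, the outcome $w'$ has $\sigma_p(w')=1$, or else $w'_{jp}\leq y_{jp}$ for all $j$.
In both cases $d(x,w')\geq 2\sum_j(x_{jp}-w'_{jp})_+\geq 2\rho$.
Any report by individual $2$ moves amounts $\rho_j\geq0$ out of the entries $(j,p)$, with $\sum_j\rho_j\leq\sigma_p(x)-1$.
Her gain over $x$ in row $j$ is at most $2\min(\rho_j,(x_{jp}-y_{jp})_+)$, so her total gain is at most $2\rho$.
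The two cannot both gain by a joint deviation, since $w$ is between their ideals, and the other reports are ignored.
So this FCAF is group strategy-proof.
It is onto, it satisfies Fuzzy Consensus, and it is efficient when $n=2$, but it is not a dictatorship.

\item {\em With agreement respected only on whole classifications.}
Let $m=p=3$, and let $R$ be the matrix of a $3$-cycle.
Each $x\in\C$ has a unique expression $x=\bar x+\theta(x)(R-R^\top)$, where $\bar x=(x+x^\top)/2$.
Define
$$\alpha(\cc)=\bar c_1+\med\bigl(\theta(c_1),\theta(c_2),0\bigr)(R-R^\top),$$
a point of the segment $[c_1,\bar c_1]\subseteq\C$.
We have
$$d(x,w)=\sum_j|\bar x_{jj}-\bar w_{jj}|+2\sum_{j<k}\max\bigl(|\bar x_{jk}-\bar w_{jk}|,\,|\theta(x)-\theta(w)|\bigr),$$
and no misreport lowers any of these terms.
So $\alpha$ is strategy-proof, and it returns $x$ when everyone reports $x$.
Yet it compromises on $(R+R^\top)/2$ when $c_1=R$ and $c_2=R^\top$.
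Thus, at least for $m=p=3$, Theorem~\ref{main} fails if Unanimity is weakened to being onto, and Theorem~\ref{dict}(a) fails if only individual deviations are excluded.

\item {\em With two objects.}
If $m=p=2$, the FCAFs of Proposition~\ref{two} are also optimal, so Theorem~\ref{main}(a) needs $m\geq 3$.
\end{itemize}

\section{Final Remarks}\label{remarks}

Fuzziness avoids the impossibility of \citet{maniquet} by supplying classifications that lie between the proposals.
We have shown that, for $m\geq3$ and $\ell_1$ preferences, an optimal, unanimous and strategy-proof aggregator never uses them to resolve a disagreement between two camps.
This gives a strategic meaning to the distinction that \citet{fioravanti} draws between degrees of membership and probabilities.
Selecting the report of individual $i$ with probability $\lambda_i$ is strategy-proof, and its expectation is the Weighted Arithmetic Mean.
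For $p\geq 3$ and non-degenerate weights, Corollary~\ref{crisp} shows that no unanimous and strategy-proof aggregator delivers that expectation with certainty, even if it has to do so only on crisp profiles.

Our results leave some questions open, all for $n\geq 3$.
We do not know whether Theorem~\ref{dict}(b) holds for $m=p=3$, nor whether it needs Zero Unanimity for $m=p\geq 4$ (the proof does not use it for $m>p$).
We also do not know whether a voting game without a dictator can arise in Theorem~\ref{main}(a).
By the reduction in Lemma~\ref{single}, each of these questions is about three individuals, any two of whom prevail when they agree.

\begin{thebibliography}{99}

\bibitem[Alcantud et al.(2019)]{alcantud}
Alcantud, J. C. R., D\'iaz, S., and Montes, S. (2019). Liberalism and dictatorship in the problem of fuzzy classification. {\it International Journal of Approximate Reasoning}, 110:82--95.

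\bibitem[Barber\`a et al.(1997)]{bmn}
Barber\`a, S., Mass\'o, J., and Neme, A. (1997). Voting under constraints. {\it Journal of Economic Theory}, 76:298--321.

\bibitem[Barber\`a et al.(1998)]{bms}
Barber\`a, S., Mass\'o, J., and Serizawa, S. (1998). Strategy-proof voting on compact ranges. {\it Games and Economic Behavior}, 25:272--291.

\bibitem[Border and Jordan(1983)]{border}
Border, K. C. and Jordan, J. S. (1983). Straightforward elections, unanimity and phantom voters. {\it Review of Economic Studies}, 50:153--170.

\bibitem[Brandt et al.(2024)]{brandt}
Brandt, F., Greger, M., Segal-Halevi, E., and Suksompong, W. (2024). Optimal budget aggregation with star-shaped preference domains. arXiv:2402.15904.

\bibitem[Cailloux et al.(2024)]{cailloux}
Cailloux, O., Hervouin, M., Ozkes, A. I., and Sanver, M. R. (2024). Classification aggregation without unanimity. {\it Mathematical Social Sciences}, 128:6--9.

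\bibitem[Caragiannis et al.(2016)]{caragiannis}
Caragiannis, I., Procaccia, A. D., and Shah, N. (2016). Truthful univariate estimators. In {\it Proceedings of the 33rd International Conference on Machine Learning}.

\bibitem[Filmus(2026)]{filmus}
Filmus, Y. (2026). Classification aggregation: a quantitative impossibility theorem. arXiv:2605.17136.

\bibitem[Fioravanti(2024)]{fioravanti}
Fioravanti, F. (2024). Fuzzy classification aggregation. arXiv:2402.17620.

\bibitem[Freeman et al.(2021)]{freeman}
Freeman, R., Pennock, D. M., Peters, D., and Wortman Vaughan, J. (2021). Truthful aggregation of budget proposals. {\it Journal of Economic Theory}, 193:105234.

\bibitem[Goel et al.(2019)]{goel}
Goel, A., Krishnaswamy, A. K., Sakshuwong, S., and Aitamurto, T. (2019). Knapsack voting for participatory budgeting. {\it ACM Transactions on Economics and Computation}, 7(2).

\bibitem[Kasher and Rubinstein(1997)]{kasher}
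Kasher, A. and Rubinstein, A. (1997). On the question ``Who is a J?'': A social choice approach. {\it Logique et Analyse}, 40(160):385--395.

\bibitem[Kawase et al.(2026)]{kawase}
Kawase, Y., Suksompong, W., Sumita, H., and Yokoi, Y. (2026). Fractional assignment with $\ell_1$ preferences. arXiv:2609.18299.

\bibitem[Lindner et al.(2008)]{lindner}
Lindner, T., Nehring, K., and Puppe, C. (2008). Allocating public goods via the midpoint rule. Ninth International Meeting of the Society for Social Choice and Welfare.

\bibitem[Maniquet and Mongin(2016)]{maniquet}
Maniquet, F. and Mongin, P. (2016). A theorem on aggregating classifications. {\it Mathematical Social Sciences}, 79:6--10.

\bibitem[Meng(2025)]{meng}
Meng, Z. (2025). Two unanimous plans and the cost of limiting influence in classification aggregation. arXiv:2507.05297.

\bibitem[Moulin(1980)]{moulin}
Moulin, H. (1980). On strategy-proofness and single peakedness. {\it Public Choice}, 35:437--455.

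\bibitem[Schmidt-Kraepelin et al.(2025)]{schmidt}
Schmidt-Kraepelin, U., Suksompong, W., and Utke, M. (2025). Discrete budget aggregation: Truthfulness and proportionality. arXiv:2505.05708.

\bibitem[Sugeno(1974)]{sugeno}
Sugeno, M. (1974). {\it Theory of Fuzzy Integrals and Its Applications}. PhD thesis, Tokyo Institute of Technology.

\bibitem[Zhou(1991)]{zhou}
Zhou, L. (1991). Impossibility of strategy-proof mechanisms in economies with pure public goods. {\it Review of Economic Studies}, 58:107--119.

\end{thebibliography}

\end{document}
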